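\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vt}{\vartheta}
\newcommand{\bct}{\mathbf{ct}}
\newcommand{\bfr}{\mathbf{fr}}
\newcommand{\fr}{\mathsf{fr}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
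\DeclareMathOperator{\supp}{Supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\tail}{tail}

\begin{document}

\title{Sharp Non-Degeneracy Bounds for Tuple Counts\\ in Mutation Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data stored in the DNA of a living organism is rewritten by mutations, and the resulting sequence is often described through its $k$-tuple counts. Koram and Elishco proved that, under irreducibility and spectral assumptions, the counts after $n$ mutations obey a central limit theorem (CLT) on the scale $\sqrt n$. The limiting covariance matrix may be singular, so their theorem leaves room for mutation laws with much smaller fluctuations.

We determine how much room there is. We consider finitely supported laws over $d\ge2$ symbols, without deletions, in which every symbol is replaced by a word of average length $\tau>1$ and can eventually produce every other symbol. Each linear statistic of the counts either is deterministic up to a bounded error or fluctuates at least on the scale $\sqrt n$. We give an exact formula for the number of fluctuating directions, which is the rank of the covariance matrix whenever the CLT holds. If $k\ge2$ and all $(k+1)$-tuples can be generated, this number is at least $d^k-d^{k-1}-d^2+d$, and a single law attains the bound for all such $k$. If the generated language is not periodic, the number is positive for every $k>2\tau/3$. This threshold is exact: for every integer $\tau\ge4$ we construct a non-periodic law, over an alphabet depending on $\tau$, whose $\lfloor2\tau/3\rfloor$-tuple counts are deterministic up to a bounded error.
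\end{abstract}

\section{Introduction}\label{sec:intro}
A mutation system starts from a finite word and repeatedly replaces a uniformly chosen symbol by a random word. Such systems model the duplications and substitutions that accumulate in \emph{in vivo} DNA storage. Part of the literature on this medium designs codes against those errors, as in \cite{jain}. Another part, to which this paper belongs, asks what the stored word looks like after many mutations.

The usual description is the vector of counts of $k$-tuples. Lou, Farnoud, Schwartz and Bruck \cite{lou} proved convergence of the tuple frequencies in duplication and substitution systems. Elishco \cite{elishco} identified the limit, for laws of a fixed average length $\tau$, as an eigenvector of the $k$-substitution matrix. Koram and Elishco \cite{KE} then proved a central limit theorem (CLT) for the counts, assuming that this matrix is irreducible and has a large enough spectral gap, and they expressed the covariance matrix $\Sigma$ in spectral terms.

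Their theorem bounds the fluctuations from above, but it bounds them from below only outside the kernel of $\Sigma$. They give a sufficient condition for $\Sigma$ to be positive definite \cite[Secs.~V-B and V-D]{KE} and note that their running example violates it. In fact the condition fails for every law once $k\ge2$ (Remark~\ref{rem:vac}). It is therefore natural to ask how large the kernel can be. The answer gives the number of degrees of freedom of a test based on the CLT, and it shows when the frequencies can converge faster than $n^{-1/2}$.

The closest result comes from urn models. Janson \cite[Thm.~3.6]{janson} proved that, in a balanced irreducible urn whose non-leading eigenvalues have real part below half the leading one, the asymptotic variance of a linear statistic vanishes exactly when the statistic is deterministic. This criterion does not say which statistics are deterministic. For tuples, that depends on how they overlap. In a uniformly random word over $d$ symbols the overlaps leave $d^k-d^{k-1}$ degrees of freedom, as in Good's serial test \cite{good}. A mutation law can add conservation laws of its own, and it can forbid tuples altogether.

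We answer the question for all laws without deletions in which $\tau>1$ and every symbol can produce every other. We first prove an analogue of Janson's criterion that needs neither a spectral gap nor a fixed mutation length. We then compute the number of fluctuating directions. If $k\ge 2$ and all $(k+1)$-tuples can be generated, a law can remove at most $d^2-d$ of Good's degrees of freedom, however long its mutations are, and this is attained. If tuples may be forbidden, then \emph{all} $k$-tuple counts can be deterministic, up to a bounded error, in a system that generates exponentially many words. For every integer $\tau\ge4$, the largest $k$ for which this happens over some alphabet is exactly $\lfloor2\tau/3\rfloor$. These extremal laws have reducible $k$-substitution matrices, a case left open in \cite{KE}.

Several of our tools come from the study of deterministic substitutions. Reducing long tuples to pairs by expanding every symbol is a classical device \cite[Sec.~5.4]{queffelec}. Statistics with bounded sums are studied there as coboundaries; see \cite{BC,mercat}. Berth\'e, Cecchi-Bernales and Espinoza \cite{BCE} relate the coboundaries on symbols of a minimal subshift to the components of an extension graph. Lemma~\ref{lem:bounded} is a counterpart for our languages, which need not be minimal. The four-word configuration in Lemma~\ref{lem:rect} is a form of Cassaigne's strong bispecial factor \cite{cassaigne}.

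Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:main} states the results. Section~\ref{sec:dich} proves the probabilistic lower bound. The rank is calculated in Section~\ref{sec:rank}, and the threshold $2\tau/3$ is established in Section~\ref{sec:thr}. Section~\ref{sec:conc} lists open questions, and two auxiliary proofs appear in the Appendix.

\section{Preliminaries}\label{sec:pre}
We follow the notation of \cite{elishco,KE}. Let $\cA$ be an alphabet of size $d\ge2$.

\begin{definition}
An \textbf{average $\tau$-mutation law} assigns to each $a\in\cA$ a random non-empty word $\vt(a)$ with finite support $\supp(a)$ and $\E|\vt(a)|=\tau$. The \textbf{mutation system} starts from a non-empty word $S(0)=w$. The word $S(n+1)$ is obtained from $S(n)$ by choosing a uniform position and replacing its symbol $a$ by an independent copy of $\vt(a)$.
\end{definition}

As in \cite[Example~II.2]{elishco}, $\vt(a)$ may be deterministic. Let $L$ be the largest length, and $p_0$ the smallest probability, of a word in any of the supports. Write $Y_n=|S(n)|$, and let $\cF_n$ be the history up to step $n$. Since $Y_n-n(\tau-1)$ is a martingale with bounded increments, $Y_n/n\to\tau-1$ in probability.

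The vector $\bct_n\in\R^{\cA^k}$ counts the $k$-tuples of $S(n)$, read cyclically, and $\bfr_n=\bct_n/Y_n$. The cyclic frequency of a word $V$ of any length is $\fr_n(V)$. All other subwords in this paper are non-cyclic. A \textbf{window} of a word $z$ is a subword of length $k$ at a given position, and $\bN_k(z)\in\R^{\cA^k}$ counts the windows of $z$.

The entry $\bM^{(k)}_{u,v}$ of the \textbf{$k$-substitution matrix} is a sum over the $k$ positions of $v=v_0\cdots v_{k-1}$. Each term is the expected number of windows equal to $u$ that start at a descendant of $v_0$ after that position is mutated. Grouping the tuples of $S(n+1)$ by the ancestor of their first symbol gives, when $Y_n\ge2k$,
\begin{equation}\label{eq:drift}
\E[\bct_{n+1}-\bct_n\mid\cF_n]=\bA\,\bfr_n,\qquad \bA:=\bM^{(k)}-k\bI,
\end{equation}
as in \cite[Lemma~III.9 and Remark~III.10]{elishco}.

\begin{theorem}[{\cite[Thm.~III.1]{KE}}]\label{th:KE}
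Let $\tau>1$. Suppose that $\bM^{(k)}$ is irreducible and diagonalizable, that its non-leading eigenvalues have real part below $k+(\tau-1)/2$, and that the $(2k-1)$-tuple frequencies converge in probability to a constant. Then $(\bct_n-n(\tau-1)\br)/\sqrt n$ converges in distribution to some $\cN(\mathbf 0,\Sigma)$, where $\br$ is the right Perron probability vector of $\bM^{(k)}$.
\end{theorem}

\begin{remark}\label{rem:vac}
Let $k\ge2$ and $a\in\cA$. Put $f(v)=\mathbf 1_{[v_0=a]}-\mathbf 1_{[v_1=a]}$. Then $f\cdot\bct_n=0$ for all $n$, and so $f\cdot\br=0$. The vectors $\bct_{n+1}-\bct_n-(\tau-1)\br$ thus lie in a fixed hyperplane. The non-degeneracy hypothesis of \cite[Sec.~V-D]{KE} can therefore hold only for $k=1$.
\end{remark}

A word is \textbf{derived} from $z$ if it is obtained from $z$ by a finite, possibly empty, sequence of mutations of positive probability. From now on we assume that $\tau>1$ and that $\bM^{(1)}$ is irreducible, that is, every symbol occurs in a word derived from every other symbol. If $\bM^{(k)}_{u,v}>0$, then $u$ occurs in a word derived from $v$. Considering the tuples $a^k$ and $b^k$, we see that irreducibility of any $\bM^{(k)}$ implies that of $\bM^{(1)}$.

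\begin{definition}
A word is \textbf{legal} if it occurs in a word derived from a single symbol. Let $p(k)$ be the number of legal $k$-tuples. The law is \textbf{aperiodic} if $p(2)>d$.
\end{definition}

If $p(2)=d$, each symbol determines its successor, and all legal words occur in one periodic sequence.

\begin{lemma}\label{lem:glue}
\begin{enumerate}
\item Subwords of legal words, and words derived from legal words, are legal. Every legal word occurs in a word derived from any prescribed symbol.
\item For legal $u_1,\dots,u_s$ and any $N$, there is a legal word $z_0u_1z_1\cdots u_sz_s$ with all $|z_i|\ge N$.
\item If $\bM^{(k)}$ is irreducible, then all $k$-tuples are legal.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Part 1 follows from the definitions and the irreducibility of $\bM^{(1)}$. Since $\tau>1$, every support contains a word of length at least two, so every symbol derives arbitrarily long words. For Part 2, take a legal word of length $2s+1$, and expand its symbols alternately into long words and into words containing the $u_i$. For Part 3, legal $k$-tuples exist, and $u$ is legal whenever $v$ is legal and $\bM^{(k)}_{u,v}>0$.
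\end{IEEEproof}

\begin{definition}
A \textbf{move} of order $k$ consists of a legal word $xay$, with $a\in\cA$ and $|x|=|y|=k-1$, and a word $\eta\in\supp(a)$. Its \textbf{increment} is
\[\Delta=\bN_k(x\eta y)-\bN_k(xay).\]
A \textbf{statistic} of order $k$ is a vector $f\in\R^{\cA^k}$, and we write $F(z)=f\cdot\bN_k(z)$. It is \textbf{conserved} if $f\cdot\Delta$ has the same value $c_f$ for all moves. It is \textbf{bounded} if $F$ is bounded on the legal words. These statistics form vector spaces $\cC_k$ and $\cB_k$, respectively. We put $R_k=d^k-\dim\cC_k$.
\end{definition}

Thus $R_k$ is the dimension of the affine hull of the increments, and it depends only on the supports of the law.

Increments of different orders are consistent. Let $j\le k$, and sum an increment of order $k$ over all tuples that carry a given $j$-tuple at a given offset. The result is the corresponding entry of the increment of order $j$, since the occurrences that are missed lie inside $x$ or inside $y$. By Lemma~\ref{lem:glue}, every move of order $j$ extends to one of order $k$. Hence $R_k$ is non-decreasing. We identify a statistic of order $j$ with the statistic of order $k$ that reads only the first $j$ symbols. This does not change whether it is conserved or bounded.

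\begin{definition}
For $k\ge2$, let $G_k$ be the bipartite graph with one left vertex and one right vertex for each legal $k$-tuple. Each legal $(k+1)$-tuple $aub$, where $a,b\in\cA$, gives an edge between the left vertex $au$ and the right vertex $ub$. Let $q_k$ be $p(k)$ minus the number of connected components of $G_k$.
\end{definition}

\begin{example}\label{ex:euler}
In the \textbf{Eulerian law}, $\vt(a)$ is uniform among the words that begin and end with $a$ and contain every pair exactly once. These words are the Eulerian circuits of the complete directed graph with loops, so $\tau=d^2+1$. For $d=2$,
\[\supp(0)=\{00110,\,01100\},\qquad\supp(1)=\{11001,\,10011\}.\]
Every increment of order $2$ is the all-ones vector, so $R_2=0$. A circuit can be rotated to begin with any pair $ab$. If $za$ is legal, then mutating its last symbol shows that $zab$ is legal. Hence all words are legal.
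\end{example}

\section{Main Results and Proof Outline}\label{sec:main}
\subsection*{Standing Assumptions}
All results concern an average $\tau$-mutation law over $d\ge2$ symbols, without deletions, such that $\tau>1$ and $\bM^{(1)}$ is irreducible. The starting word is arbitrary. We assume no spectral gap, and $\bM^{(k)}$ may be reducible.

\subsection*{Statements}
The first theorem gives $R_k$ its probabilistic meaning.

\begin{theorem}\label{th:dich}
Let $f$ be a statistic of order $k$.
\begin{enumerate}
\item If $f\in\cC_k$, then $|f\cdot\bct_n-c_fn|\le6k|w|\,\|f\|_\infty$ for all $n$.
\item If $f\notin\cC_k$, there is $c>0$ such that, for all large $n$ and all $t\in\R$,
\[\Pr\big(|f\cdot\bct_n-t|\ge c\sqrt n\big)\ge c.\]
\item If $(\bct_n-\mathbf t_n)/\sqrt n$ converges in distribution to $\cN(\mathbf 0,\Sigma)$ for some deterministic vectors $\mathbf t_n$, then $\ker\Sigma=\cC_k$ and $\rank\Sigma=R_k$.
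\end{enumerate}
\end{theorem}

In particular, if $R_k=0$ and $\Delta$ is the common increment, then $\bct_n=n\Delta+O(1)$ and the frequencies converge at rate $O(1/n)$. The next two theorems are our main results.

\begin{theorem}\label{th:rank}
For every $k\ge2$ we have $\cC_k=\cC_2+\cB_k$ and
\begin{equation}\label{eq:rank}
R_k=R_2+q_k-q_2.
\end{equation}
If all $(k+1)$-tuples are legal, then
\begin{equation}\label{eq:lower}
R_k\ge d^k-d^{k-1}-d^2+d.
\end{equation}
For every $k\ge2$, the Eulerian law attains \eqref{eq:lower} and satisfies all the hypotheses of Theorem~\ref{th:KE}.
\end{theorem}

\begin{theorem}\label{th:thr}
\begin{enumerate}
\item If the law is aperiodic and $k>\min\{2\tau/3,\,(\tau+d)/2\}$, then $R_k\ge1$.
\item If the law is aperiodic and $k>\min\{2L/3,\,(L+d)/2\}$, then for every $\rho\in\R^{\cA^k}$ there is $c>0$ such that $\Pr(\|\bfr_n-\rho\|_1\ge c/\sqrt n)\ge c$ for all large $n$.
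\item For every integer $\tau\ge4$, there is an aperiodic law over at most $\lceil\tau/3\rceil$ symbols with $L=\tau$ and $R_{\lfloor2\tau/3\rfloor}=0$. For every $d\ge2$ and $\tau\in\{3d,5d,7d,\dots\}$, there is an aperiodic law over $d$ symbols with $L=\tau$ and $R_{(\tau+d)/2}=0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item Under the hypotheses of Theorem~\ref{th:KE} alone, with $k\ge3$,
\[\rank\Sigma\ge\max\{1,\;d^{k-1}-d^{k-2}-d^2+d\}.\]
\item For every aperiodic law, $\lim_k\frac1k\log R_k=\lim_k\frac1k\log p(k)>0$.
\end{enumerate}
\end{corollary}

\begin{example}
In the running example of \cite{KE}, a bit is either duplicated or flipped. All words are legal, and the covariance matrix computed there for $k=2$ has rank $3$. By \eqref{eq:rank}, $R_k=2^{k-1}+1$ for all $k\ge2$. The binary Eulerian law has $R_k=2^{k-1}-2$. Its pair counts are deterministic up to a bounded error, whereas its triple counts fluctuate in two directions.
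\end{example}

\begin{example}\label{ex:dna}
Over the DNA alphabet, Theorem~\ref{th:thr} is attained at $\tau=12$ by
\begin{align*}
\mathsf A&\to\mathsf{ACGTACGACGTA},&\mathsf C&\to\mathsf{CGTACGACGTAC},\\
\mathsf G&\to\mathsf{GTACGACGTACG},&\mathsf T&\to\mathsf{TACGACGTACGT}.
\end{align*}
Whichever positions mutate, the $8$-tuple counts stay within a bounded distance of a deterministic sequence. No aperiodic law with $\tau=12$, over any alphabet, has this property for $9$-tuples.
\end{example}

\subsection*{Outline of the Proof}
\textbf{Step 1: The last mutations (Section~\ref{sec:dich}).} We run the last $\epsilon n$ steps twice. The difference of the two runs is a martingale of size $\sqrt{\epsilon n}$, plus a drift that is smaller by a factor of order $\epsilon$.

\textbf{Step 2: The rank (Section~\ref{sec:rank}).} Once every symbol is expanded into a long word, each window meets at most two of these words. This reduces conserved statistics to pairs, up to bounded statistics. A doubling argument shows that the bounded statistics are telescoping sums on the components of $G_k$.

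\textbf{Step 3: The threshold (Section~\ref{sec:thr}).} If mutations can change the left neighbor and the right neighbor of a subword $u$, then the counts of order $|u|+2$ fluctuate. Suppose that the $k$-tuple counts do not fluctuate, and take a shortest such $u$. Either its symbols are distinct, or it is periodic and some replacement word contains two long disjoint pieces of it. In both cases we obtain $L\ge3k/2$. The equality case suggests the construction.

\section{Conserved and Fluctuating Statistics}\label{sec:dich}
We need two lemmas. The second is proved in the Appendix.

\begin{lemma}\label{lem:cons}
Let $f\in\cC_k$, and let $z'$ be derived from a legal word $z$ in $s$ steps. Then $|F(z')-F(z)-c_fs|\le4k\|f\|_\infty$.
\end{lemma}
\begin{IEEEproof}
Choose a legal word $xzy$ with $|x|=|y|=k-1$. Every step of the derivation of $xz'y$ performs a move, so $F(xz'y)=F(xzy)+c_fs$. Removing $x$ and $y$ removes at most $2(k-1)$ windows from each of these words.
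\end{IEEEproof}

\begin{lemma}\label{lem:freq}
If $V$ is legal, then $\liminf_n\E[\fr_n(V)]>0$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:dich}]
\emph{Part 1.} Write $S(n)=z_0\cdots z_{|w|-1}$, where $z_i$ is derived from the symbol $w_i$ in $n_i$ steps and $\sum_in_i=n$. Symbols are legal, so Lemma~\ref{lem:cons} gives $|F(z_i)-c_fn_i|\le(4k+1)\|f\|_\infty$. At most $k-1$ cyclic tuples start in $z_i$ without being windows of $z_i$. Summing over $i$ proves the bound.

\emph{Part 2.} Choose two moves whose values of $f\cdot\Delta$ differ by $\delta>0$, and a legal word $V$ that contains the words $xay$ of both. If $Y_j\ge|V|$, then step $j+1$ performs each of the two moves with conditional probability at least $p_0\fr_j(V)$. Hence
\begin{equation}\label{eq:var}
\operatorname{Var}\big(f\cdot(\bct_{j+1}-\bct_j)\mid\cF_j\big)\ge\tfrac12p_0\delta^2\,\fr_j(V).
\end{equation}
Let $0<\epsilon\le1/2$, and put $n_0=\lceil(1-\epsilon)n\rceil$, $T=n-n_0$ and $\alpha=(\tau-1)/4$. The event $\mathcal E=\{Y_{n_0}\ge\alpha n\}$ has probability tending to $1$, and we condition on it. Lengths never decrease, so $Y_j\ge\alpha n$ for $j\ge n_0$. Below, $K$ and $c_1$ denote positive constants that do not depend on $n$ or $\epsilon$, and $K$ may change from line to line.

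Let $\bct_j$ and $\bct'_j$, for $n_0\le j\le n$, come from two continuations that are independent given $\cF_{n_0}$. Put $\bD_j=\bct_j-\bct_j'$. By \eqref{eq:drift},
\[\bD_j=\bZ_j+\sum_{i=n_0}^{j-1}\bA(\bfr_i-\bfr'_i),\]
where $\bZ_j$ is a martingale with bounded increments and $\bZ_{n_0}=\mathbf 0$. Also,
\[\|\bfr_i-\bfr_i'\|_1\le\frac{2\|\bD_i\|_1}{\alpha n}.\]
Let $D^*=\max_j\|\bD_j\|_1$ and $Z^*=\max_j\|\bZ_j\|_1$. The two displays give $D^*\le Z^*+K\epsilon D^*$. For small $\epsilon$, it follows that
\begin{equation}\label{eq:err}
D^*\le2Z^*,\qquad|f\cdot\bD_n-f\cdot\bZ_n|\le K\epsilon Z^*.
\end{equation}
The inequalities of Burkholder and Doob give $\E[(Z^*)^4]\le KT^2$. In the other direction, \eqref{eq:var}, Lemma~\ref{lem:freq} and $\Pr(\mathcal E)\to1$ give $\E[(f\cdot\bZ_n)^2]\ge c_1T$ for large $n$. By \eqref{eq:err}, we can fix $\epsilon$ so small that
\[\E[(f\cdot\bD_n)^2]\ge c_1T/4,\qquad\E[(f\cdot\bD_n)^4]\le KT^2.\]
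Apply the Paley--Zygmund inequality to $(f\cdot\bD_n)^2$, and then remove the conditioning on $\mathcal E$. This yields $c>0$ such that $\Pr(|f\cdot\bD_n|\ge2c\sqrt n)\ge2c$ for large $n$. On this event, $f\cdot\bct_n$ or $f\cdot\bct_n'$ is at distance at least $c\sqrt n$ from $t$. The two variables have the same distribution, which proves Part 2.

\emph{Part 3.} If $f\in\cC_k$, then $f\cdot(\bct_n-\mathbf t_n)/\sqrt n$ is within $o(1)$ of a deterministic sequence, so $f^T\Sigma f=0$. If $f\notin\cC_k$, then Part 2 excludes a constant limit, so $f^T\Sigma f>0$.
\end{IEEEproof}

\section{Calculating the Rank}\label{sec:rank}
Throughout this section, $k\ge2$.

\subsection{Reduction to Pairs}
\begin{lemma}\label{lem:pairs}
Every $f\in\cB_k$ is conserved, with $c_f=0$. Moreover, $\cC_k=\cC_2+\cB_k$.
\end{lemma}
\begin{IEEEproof}
Let $f\in\cB_k$ and fix a move. By Lemma~\ref{lem:glue}, some legal word has $s$ disjoint copies of $xay$. Performing the move in each copy gives another legal word and changes $F$ by $s\,f\cdot\Delta$. Since $s$ is arbitrary, $f\cdot\Delta=0$.

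Now let $f\in\cC_k$. For each symbol $a$, fix a word $\phi(a)$ of length at least $k$ that is derived from $a$, say in $n_a$ steps. Define
\[g(ab)=F(\phi(a)\phi(b))-F(\phi(b))-c_fn_a.\]
Let $z=z_0\cdots z_{s-1}$ be legal, and put $\phi(z)=\phi(z_0)\cdots\phi(z_{s-1})$. A window that starts in $\phi(z_i)$ ends there or in $\phi(z_{i+1})$. Therefore
\[F(\phi(z))=g\cdot\bN_2(z)+c_f\sum_in_{z_i}+O(1).\]
Lemma~\ref{lem:cons} gives $F(\phi(z))=F(z)+c_f\sum_in_{z_i}+O(1)$. Both errors are uniform in $z$, so $f-g\in\cB_k$. By the first paragraph, $g=f-(f-g)$ is conserved.
\end{IEEEproof}

\subsection{Bounded Statistics}
For a word $z$, let $\sigma_z(i,j)$ be the sum of $f$ over the windows at positions $i,\dots,j-1$.

\begin{claim}\label{cl:return}
Let $f\in\cB_k$. If a legal word $z$ has equal windows at positions $i<j$, then $\sigma_z(i,j)=0$.
\end{claim}
\begin{IEEEproof}
Write the common window as $au$ with $a\in\cA$, and put $\sigma=\sigma_z(i,j)$. Suppose first that $j\ge i+k$. The subword spanned by the two windows is then $ayau$, where $y$ begins with $u$. Since its first and last windows are equal, $\sigma=F(yau)$.

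Choose a word $\phi$, derived from $a$, that contains $ayau$. Let $s$ and $s'=s+j-i$ be the positions in $\phi$ of the first and last windows of this copy. The word $z'=\phi y\phi u$ is derived from $ayau$, so it is legal. Put $\pi=|\phi y|$. Since $c_f=0$ and $|y|,|u|\ge k-1$,
\[\sigma_{z'}(|\phi|,|\phi|+\pi)=F(y\phi u)=F(yau)=\sigma.\]
Both copies of $\phi$ are followed by $u$, so the windows of $z'$ at $t$ and $t+\pi$ agree for $0\le t<|\phi|$. Hence $\sigma_{z'}(s,s+\pi)=\sigma$. Inside the second copy of $\phi$ we have $\sigma_{z'}(s+\pi,s'+\pi)=\sigma$. Adding the two gives
\[\sigma_{z'}(s,s'+\pi)=2\sigma.\]
This is again a sum between two disjoint equal windows of a legal word. Iterating produces the sums $2^r\sigma$ for all $r$, and boundedness forces $\sigma=0$.

If $j<i+k$, use Lemma~\ref{lem:glue} to append a third copy of $au$ at a distant position $j'$. Then $\sigma=\sigma(i,j')-\sigma(j,j')=0$, where both sums are taken in the extended word.
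\end{IEEEproof}

\begin{lemma}\label{lem:bounded}
We have $\dim\cB_k=d^k-q_k-1$.
\end{lemma}
\begin{IEEEproof}
For a legal $k$-tuple $v$, let $\head(v)$ be the component of $G_k$ that contains its left vertex, and $\tail(v)$ the component that contains its right vertex. If $v,v'$ are consecutive windows of a legal word, then $\head(v)=\tail(v')$. We show that $f$ is bounded if and only if some function $h$ on the components satisfies
\begin{equation}\label{eq:cob}
f(v)=h(\head(v))-h(\tail(v))\quad\text{for all legal }v.
\end{equation}
If \eqref{eq:cob} holds, the sum defining $F$ telescopes on legal words, so $f$ is bounded.

Conversely, let $f$ be bounded and fix a legal $k$-tuple $v_*$. Define $H(v)=\sigma_z(i,i')$, where $z$ is any legal word with $v_*$ at position $i$ and $v$ at position $i'\ge i$. To see that the choice does not matter, place two choices in one legal word, at positions $i\le i'<j\le j'$. Claim~\ref{cl:return} gives $\sigma(i,j)=\sigma(i',j')=0$, and hence $\sigma(i,i')=\sigma(j,j')$.

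For a legal $(k+1)$-tuple $aub$, a legal word that contains $v_*$ and later $aub$ shows that $H(ub)=H(au)+f(au)$. Give the left vertex of $v$ the value $H(v)+f(v)$, and its right vertex the value $H(v)$. Adjacent vertices receive equal values. This defines a function $h$ that satisfies \eqref{eq:cob}.

It remains to count. By Lemma~\ref{lem:glue}, $G_k$ has no isolated vertex, so every component is a tail. If the right side of \eqref{eq:cob} vanishes for all legal $v$, then $h\circ\tail$ is constant along every legal word. Any two legal tuples occur in a common legal word, so $h$ is constant. There are $p(k)-q_k$ components, and $f$ is unrestricted on the $d^k-p(k)$ illegal tuples. Thus $\dim\cB_k=(p(k)-q_k-1)+(d^k-p(k))$.
\end{IEEEproof}

\subsection{The Formula and the Extremal Law}
The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:euler}
For the Eulerian law and every $k\ge2$, the matrix $\bM^{(k)}$ is irreducible and diagonalizable, and its non-leading eigenvalues lie in $\{2,\dots,k\}$.
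\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:rank}]
By Lemma~\ref{lem:pairs},
\[\cC_k/\cB_k\cong\cC_2/(\cC_2\cap\cB_k)=\cC_2/\cB_2.\]
Lemma~\ref{lem:bounded} therefore gives $R_k=q_k+1-\dim(\cC_2/\cB_2)$ for all $k\ge2$, which proves \eqref{eq:rank}.

Suppose that all $(k+1)$-tuples are legal. Then $G_k$ consists of one complete bipartite graph for each $(k-1)$-tuple, so $q_k=d^k-d^{k-1}$. Likewise $q_2=d^2-d$. Hence \eqref{eq:lower} holds, with equality exactly when $R_2=0$. This is the case for the Eulerian law, by Example~\ref{ex:euler}.

Lemma~\ref{lem:euler} verifies the hypotheses of Theorem~\ref{th:KE} on $\bM^{(k)}$. It also shows that $\bM^{(2k-1)}$ is irreducible and diagonalizable. By \cite[Thm.~IV.11]{elishco}, this implies that the $(2k-1)$-tuple frequencies converge in probability to its Perron vector.
\end{IEEEproof}

\section{The Threshold for Deterministic Counts}\label{sec:thr}
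We treat counts and frequencies together. Call the law \textbf{$k$-rigid} if there is a vector $\rho$ such that every move of order $k$ has increment $(|\eta|-1)\rho$. By the consistency of increments, a $k$-rigid law is $j$-rigid for all $j\le k$.

\begin{claim}\label{cl:pos}
In a $k$-rigid law, the increment of every move of order $k$ with $|\eta|\ge2$ is at least $1$ at each legal $k$-tuple, and is $0$ at the other tuples.
\end{claim}
\begin{IEEEproof}
Illegal tuples occur in neither $xay$ nor $x\eta y$. If $v$ is legal, derive from $a$ a word $z$ with more than $k$ occurrences of $v$. We have $\bN_k(xzy)-\bN_k(xay)=(|z|-1)\rho$, and $xay$ has only $k$ windows. Thus $\rho(v)>0$. The claim follows because increments are integer vectors.
\end{IEEEproof}

\subsection{Changing the Neighbors of a Subword}
\begin{definition}
A legal pair $ab$ is \textbf{left-soft} if one mutation turns it into a word that ends with $a'b$, for a symbol $a'\ne a$. It is \textbf{right-soft} if one mutation turns it into a word that begins with $ab'$, for a symbol $b'\ne b$. A symbol $a$ is \textbf{end-fixed} if every word of $\supp(a)$ ends with $a$, and \textbf{start-fixed} if every such word begins with $a$.
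\end{definition}

Each statement about these notions has a mirror image, obtained by reversing all words. We use the mirror images without further comment.

\begin{lemma}\label{lem:soft}
\begin{enumerate}
\item If $a$ is not end-fixed, then every legal pair $ab$ is left-soft.
\item If $b$ is end-fixed, then at most one legal pair $ab$ is not left-soft.
\item An aperiodic law has a left-soft pair.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For Part 1, mutate $a$ into a word with a different last symbol. For Part 2, some word of $\supp(b)$ has length at least two, and so ends with a pair $a_0b$. Every legal pair $ab$ with $a\ne a_0$ is then left-soft. For Part 3, since $p(2)>d$, some symbol $b$ ends two legal pairs. Apply Part 2 if $b$ is end-fixed. Otherwise, apply Part 1 to a legal pair that begins with $b$.
\end{IEEEproof}

\begin{lemma}\label{lem:rect}
Let the law be $k$-rigid, with $k\ge2$.
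\begin{enumerate}
\item Let $xuy$ be legal, where $x,y\in\cA$ and $u$ is non-empty. If its first pair is left-soft and its last pair is right-soft, then $|u|\ge k-1$.
\item If a pair $xy$ is left-soft, then $y$ is start-fixed.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Suppose that either part fails. For Part 2, let $u$ be the empty word. In both cases $j:=|u|+2\le k$. Extend $xuy$ to a legal word $XuY$, where $X$ ends with $x$, $Y$ begins with $y$, and $|X|,|Y|\ge k$.

Left-softness gives a legal word $X'uY$, where $X'$ ends with a symbol $x'\ne x$. There is also a mutation of one symbol of $uY$ that turns it into $uY'$, where $Y'$ begins with a symbol $y'\ne y$. In Part 1 it comes from right-softness, and in Part 2 it exists because $y$ is not start-fixed. This mutation can be performed in both $XuY$ and $X'uY$. By $j$-rigidity the two increments are equal, so
\[\bN_j(X'uY')-\bN_j(X'uY)-\bN_j(XuY')+\bN_j(XuY)=\mathbf 0.\]
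In this alternating sum, all subwords of length $j$ cancel except those that extend beyond $u$ on both sides. Writing $\be_v$ for the unit vector at $v$, the sum equals
\[\be_{x'uy'}-\be_{x'uy}-\be_{xuy'}+\be_{xuy}.\]
The four tuples are distinct, a contradiction.
\end{IEEEproof}

\subsection{The Lower Bound on the Mutation Length}
\begin{claim}\label{cl:length}
If an aperiodic law is $k$-rigid, then $L\ge3k/2$ and $L\ge2k-d$.
\end{claim}
\begin{IEEEproof}
Since $L\ge2$, we may assume that $k\ge2$. By Lemmas~\ref{lem:soft} and~\ref{lem:glue}, some legal word $xuy$, with $x,y\in\cA$ and $u$ non-empty, begins with a left-soft pair and ends with a right-soft pair. Choose one for which $u=u_1\cdots u_j$ is as short as possible. By Lemma~\ref{lem:rect},
\begin{equation}\label{eq:kj}
k\le j+1.
\end{equation}

By minimality, no pair inside $u$ is left-soft or right-soft. Part 1 of Lemma~\ref{lem:soft} shows that $u_1,\dots,u_{j-1}$ are end-fixed and that $u_2,\dots,u_j$ are start-fixed. Part 2 of Lemma~\ref{lem:rect} shows that $u_1$ is start-fixed and that $u_j$ is end-fixed. Thus every symbol of $u$ is both start-fixed and end-fixed.

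\emph{Case 1: the symbols of $u$ are distinct.} By left-softness there are two legal $k$-tuples $xu_1\cdots u_{k-1}$ and $x'u_1\cdots u_{k-1}$. Take any move with $|\eta|\ge2$. By Claim~\ref{cl:pos}, its increment is non-negative, and is at least $1$ at both tuples. By consistency, the move adds at least two copies of each of $u_1,\dots,u_{k-1}$. Hence $L\ge|\eta|\ge2k-1$, which implies both inequalities.

\emph{Case 2: a symbol repeats in $u$.} By Part 2 of Lemma~\ref{lem:soft}, each symbol determines its predecessor and its successor inside $u$. Let $\ell$ be the least distance between equal symbols of $u$. Then $u$ has period $\ell$, the symbols $u_1,\dots,u_\ell$ are distinct, $\ell\le d$, and $j\ge\ell+1$. Let
\[\Gamma=\{u_1u_2,\;\dots,\;u_{\ell-1}u_\ell,\;u_\ell u_1\}\]
be the set of pairs inside $u$. None of them is soft, so $xu_1\notin\Gamma$ and $u_jy\notin\Gamma$. By Part 2 of Lemma~\ref{lem:soft} again, a legal pair outside $\Gamma$ is left-soft if it ends with a symbol of $u$, and is right-soft if it begins with one.

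Call a word a \emph{run} if its symbols occur in $u$ and all its pairs lie in $\Gamma$. The minimality of $j$ now gives the following property.
\begin{quote}
$(*)$ If a run in a legal word is entered and left through pairs outside $\Gamma$, then its length is at least $j$.
\end{quote}

Let $b=u_j$, and let $i$ be the first position of $b$ in $u$. Then
\begin{equation}\label{eq:i}
i\le\ell\qquad\text{and}\qquad i\le j-\ell.
\end{equation}
Take $\eta\in\supp(b)$ with $|\eta|\ge2$. It begins and ends with $b$, so its increment of order $2$ is $\bN_2(\eta)$. By Claim~\ref{cl:pos} at order $2$, it contains every legal pair, including $xu_1\notin\Gamma$. Let $s$ and $t$ be the lengths of the longest prefix and the longest suffix of $\eta$ that are runs. A pair outside $\Gamma$ separates them, so $s+t\le|\eta|$.

Replacing $u_i$ by $\eta$ in $xuy$ creates a run of length $i-1+s$ to which $(*)$ applies. Replacing $u_j$ instead creates such a run of length $t$. Hence
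\begin{equation}\label{eq:st}
s\ge j-i+1,\qquad t\ge j,\qquad|\eta|\ge2j-i+1.
\end{equation}

Suppose that $i\le\ell-1$. Then \eqref{eq:i} gives $2i\le j-1$. By \eqref{eq:st},
\begin{equation}\label{eq:eta}
|\eta|\ge\tfrac32(j+1)\qquad\text{and}\qquad|\eta|\ge2(j+1)-\ell.
\end{equation}

Suppose instead that $i=\ell$. If $|\eta|=2j-i+1$, then all three inequalities in \eqref{eq:st} are equalities, and $\eta=(u_i\cdots u_j)(u_1\cdots u_j)$. The pair joining the two runs would be $u_ju_1=u_\ell u_1\in\Gamma$, contrary to their maximality. Thus $|\eta|\ge2j-i+2$. Since $2i\le j$ by \eqref{eq:i}, we again obtain \eqref{eq:eta}.

The claim follows from \eqref{eq:kj}, \eqref{eq:eta} and $\ell\le d$.
\end{IEEEproof}

\subsection{Laws Attaining the Bound}
Let $\cA=\{1,\dots,d\}$, and fix $1\le i\le d-1$ and $m\ge1$. Define two blocks $U=12\cdots d$ and $P=12\cdots i$, so that $P$ is a proper prefix of $U$. Consider the law
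\begin{equation}\label{eq:law}
\vt(a)=(a\cdots d)\;U^{m-1}PU^m\;(1\cdots a).
\end{equation}
All its words have length $\tau=2md+i+1$ and contain every symbol. The symbol $i$ is followed by $i+1$ in $U$ and by $1$ in $PU$, so the law is aperiodic. Example~\ref{ex:dna} is the case $d=4$, $i=3$, $m=1$.

\begin{claim}\label{cl:law}
The law \eqref{eq:law} has $R_k=0$ for $k=md+i+1$.
\end{claim}
\begin{IEEEproof}
Call a concatenation of blocks \emph{admissible} if any two blocks $P$ are separated by at least $m$ blocks $U$. Mutating any symbol of a block has the effect of inserting
\[W=U^mPU^m\]
immediately before that block. This preserves admissibility. Every legal word occurs in a word derived from $U$, and hence in an admissible word. To compute the increment of a move, we may therefore perform it in an admissible word that is padded with $U^{m+1}$ at both ends. The move takes a word $XY$ to $XWY$.

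Note that $|U^mP|=k-1$. There are two possibilities.
\begin{itemize}
\item The first $m$ blocks of $Y$ are $U$. The next block begins with $P$, so both $W$ and $Y$ begin with the word $U^mP$.
\item The first blocks of $Y$ are $U^tP$, with $t<m$. Admissibility gives $X=X_0U^{m-t}$. Put $W_0=U^{2m-t}PU^t$ and $Y_0=U^{m-t}Y$. Then $XY=X_0Y_0$ and $XWY=X_0W_0Y_0$. Both $W_0$ and $Y_0$ begin with the word $U^mP$, and $W_0$ is a cyclic shift of $W$.
\end{itemize}
In either case, a cyclic shift of $W$ is inserted before a word with the same first $k-1$ symbols. The windows that start before or after the inserted word are unchanged. Those that start inside it are the cyclic $k$-tuples of $W$. Thus all moves have the same increment.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:thr}]
\emph{Part 1.} The entries of an increment sum to $|\eta|-1$. If $R_k=0$, then all the words $\eta$ have the same length, so $L=\tau$ and the law is $k$-rigid. Apply Claim~\ref{cl:length}.

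\emph{Part 2.} For $v\in\cA^k$, put $f_v=\be_v-\rho(v)\mathbf 1$, so that $f_v\cdot\bct_n=Y_n(\fr_n(v)-\rho(v))$. If every $f_v$ were conserved with constant $0$, the law would be $k$-rigid, contrary to Claim~\ref{cl:length}. So some $f_v$ is either not conserved, or conserved with a non-zero constant. In both cases, Theorem~\ref{th:dich} gives $\Pr(|f_v\cdot\bct_n|\ge c\sqrt n)\ge c$ for some $c>0$ and all large $n$. Finally, $Y_n\le Ln$ for $n\ge|w|$.

\emph{Part 3.} For $\tau=6$ and for $\tau\ge8$, take $m=1$, $d=\lceil\tau/3\rceil$ and $i=\tau-1-2d$. Then $1\le i\le d-1$, and Claim~\ref{cl:law} gives $R_k=0$ for $k=\tau-d=\lfloor2\tau/3\rfloor$.

For the remaining cases $(\tau,k)=(4,2),(5,3),(7,4)$, use the aperiodic binary law
\[0\to0^{k-1}10^{\tau-k},\qquad1\to10^{\tau-2}1.\]
Since $\tau-k\ge k-1$, any two ones in a legal word are separated by at least $k-1$ zeros. Every move adds a single one and $\tau-2$ zeros. Its increment is therefore $1$ at each of the $k$ tuples of weight one, $\tau-1-k$ at $0^k$, and $0$ elsewhere.

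For $\tau=(2m+1)d$, take $i=d-1$ in \eqref{eq:law}. Claim~\ref{cl:law} then applies with $k=(m+1)d=(\tau+d)/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:main}]
\emph{Part 1.} All $k$-tuples are legal, by Lemma~\ref{lem:glue}. We have $\rank\Sigma=R_k\ge R_{k-1}$, and \eqref{eq:lower} applies to $R_{k-1}$. It remains to show that $R_3\ge1$. Fix a symbol $b$. If some $x$ is not end-fixed, then $xb$ is left-soft. Otherwise $b$ is end-fixed, and one of the $d\ge2$ pairs $xb$ is left-soft. Likewise, some pair $by$ is right-soft. The triple $xby$ is legal, so the law is not $3$-rigid, by Lemma~\ref{lem:rect}.

\emph{Part 2.} The limit $h=\lim_k\frac1k\log p(k)$ exists because $p$ is submultiplicative. Fix a right-soft pair $ab$. Expand every symbol of a legal word of length $s$ into a word of bounded length that contains $ab$. This gives a legal word with $s$ disjoint copies of $ab$. Apply the mutation that witnesses right-softness to any subset of these copies. We obtain $2^s$ legal words of length at most $Ks$, for a constant integer $K$. Any two of them disagree at the first copy on which their subsets differ. Extending them to the right shows that $p(Ks)\ge2^s$, so $h>0$.

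In a component of $G_k$ with $l$ left vertices and $r$ right vertices, we have $l\le d$, and the number of edges exceeds $l$ by at most $l(r-1)\le d(r-1)$. Summing over the components gives
\[p(k+1)-p(k)\le d\,q_k.\]
By \eqref{eq:rank}, $q_k$ is non-decreasing, so $p(k+1)\le p(2)+dk\,q_k$. Also $q_k\le p(k)$. Hence $q_k$, and with it $R_k$, grows at the exponential rate $h$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}
For average $\tau$-mutation laws without deletions, with $\tau>1$ and $\bM^{(1)}$ irreducible, we have located all the directions in which the scale $\sqrt n$ can be improved. In each of them it improves to a constant, and the statistic is a conserved pair statistic up to a telescoping sum. Within the hypotheses of \cite{KE}, the whole covariance matrix can vanish for pairs but not for longer tuples. Among aperiodic laws that may forbid tuples, it can vanish up to length $\lfloor2\tau/3\rfloor$, for integer $\tau\ge4$, and no further.

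Several questions remain. The bound \eqref{eq:lower} requires all $(k+1)$-tuples to be legal, and we do not know the least rank under irreducibility of $\bM^{(k)}$ alone. For a fixed alphabet, we have shown that $(\tau+d)/2$ is attained along an arithmetic progression of lengths $\tau$, but we have not determined the threshold for every pair $(d,\tau)$. Finally, deletions invalidate \eqref{eq:drift}, so Theorem~\ref{th:dich} would need a different proof in their presence.

\appendix

\subsection{Proof of Lemma~\ref{lem:freq}}
\begin{IEEEproof}
For each symbol $a$, fix a derivation of a word containing $V$, say with $s_a$ steps. Let $B$ bound the lengths of these words. Put $n'=\lfloor n/2\rfloor$ and $\alpha=(\tau-1)/4$. The event $Y_{n'}\ge\alpha n$ has probability tending to $1$. Condition on a history up to step $n'$ in this event. For large $n$, we then have $\alpha n\le Y_j\le Ln$ whenever $n'\le j\le n$.

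Fix a position of $S(n')$, with symbol $a$, and a set of $s_a$ of the next $n-n'$ steps. Consider the event that these steps carry out the fixed derivation on the descendants of this position, while all the other steps up to $n$ avoid those descendants. Different sets of steps give disjoint events. Their union has probability at least
\[\binom{n-n'}{s_a}\Big(\frac{p_0}{Ln}\Big)^{s_a}\Big(1-\frac B{\alpha n}\Big)^{n}.\]
For large $n$, this exceeds a constant $c>0$ that does not depend on $a$. Different positions give disjoint occurrences of $V$ in $S(n)$. The conditional expectation of $\fr_n(V)$ is therefore at least $c\alpha/L$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:euler}}
\begin{IEEEproof}
We first show that every tuple $v$ leads to every tuple $u$ in the graph of $\bM^{(k)}$. Mutate $v_0$ and choose a window that starts at a copy of $u_0$ in the inserted circuit. Now suppose that the current tuple begins with $u_0\cdots u_t$, where $t<k-1$. Replace its symbol at position $t$ by a circuit that begins with $u_tu_{t+1}$, and keep the first window. The new tuple begins with $u_0\cdots u_{t+1}$. This proves irreducibility.

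Let $\mathcal V_j$ be the space of row vectors $f$ that depend only on the first $j$ symbols. The entry $(f\bM^{(k)})(v)$ has one term for each mutated position $t$. Let $f\in\mathcal V_j$ with $2\le j\le k$, and recall that every symbol is start-fixed and end-fixed.
\begin{itemize}
\item For $t\ge j-1$, the first $j$ symbols do not change, and the term is $f(v)$.
\item For $1\le t\le j-2$, the mutation pushes $v_{j-1}$ out of the first $j$ positions, and the term lies in $\mathcal V_{j-1}$.
\item For $t=0$, the window that starts at the last symbol of the circuit contributes $f(v)$. The other windows contribute an element of $\mathcal V_{j-1}$.
\end{itemize}
Thus $f\bM^{(k)}-(k-j+2)f\in\mathcal V_{j-1}$. In other words, $\bA+(j-2)\bI$ maps $\mathcal V_j$ into $\mathcal V_{j-1}$.

For $f\in\mathcal V_2$, the same calculation shows that $f\bA$ is the constant vector with entries $\sum_{a,b}f(ab)$, because each circuit contains each pair once. Hence $\bA(\bA-d^2\bI)$ annihilates $\mathcal V_2$. It follows that $\bA$ is annihilated by the polynomial
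\[(x-d^2)\,x\,(x+1)\cdots(x+k-2),\]
whose roots are distinct. So $\bM^{(k)}$ is diagonalizable, and its eigenvalues lie in $\{k+d^2\}\cup\{2,\dots,k\}$. The leading eigenvalue $k+d^2$ is simple, by irreducibility.
\end{IEEEproof}

\end{document}
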